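# A Short Proof of the Gradient Complexities of Max-Structured Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao proved that a near-stationary point of a composite non-convex problem with max-structure can be found, in general norms, with $O(\varepsilon^{-3}\ln^2\varepsilon^{-1})$ primal and $O(\varepsilon^{-3}\ln\varepsilon^{-1})$ dual gradients. We give a short self-contained proof, with the same dependence on the smoothness and weak-convexity parameters. It applies one inequality for the accelerated proximal gradient method twice, once in each variable. Each primal iterate is compared with the next one instead of with a dual function, so the errors of the inner solves telescope. The proof needs no Danskin-type theorem, minimax theorem or inexact-oracle theory, and it removes the logarithmic factors from both bounds.

## 1. Introduction.

We revisit the main complexity theorem of Zhao [1, Corollary 4.2 and Table 1], beginning with its setting.

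### 1.1. Problem statement.

Let $\mathcal X$ and $\mathcal Y$ be nonempty closed convex subsets of two finite-dimensional normed spaces, with $\mathcal Y$ bounded. We write $\|\cdot\|$ for both norms and $\|\cdot\|_*$ for their duals. The problem is

$$
q^*:=\inf_{x\in\mathcal X}q(x)>-\infty,\qquad q(x):=r(x)+\max_{y\in\mathcal Y}\,\{\Phi(x,y)-g(y)\}. \tag{1.1}
$$

Here $r$ is closed and convex with domain $\mathcal X$, and $g$ is continuous and convex on $\mathcal Y$. The function $\Phi$ is continuous, differentiable in each variable, and concave in $y$. The following assumptions hold for all $x,x'\in\mathcal X$ and $y,y'\in\mathcal Y$.

**Assumption 1.1 (Primal curvature).** For some $0<\gamma\le L_{xx}$,

$$
-\tfrac{\gamma}{2}\|x'-x\|^2\le \Phi(x',y)-\Phi(x,y)-\langle\nabla_x\Phi(x,y),x'-x\rangle\le \tfrac{L_{xx}}{2}\|x'-x\|^2 .
$$

**Assumption 1.2 (Dual smoothness).** For some $L_{xy},L_{yy}\ge0$, chosen not both zero,

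$$
\|\nabla_y\Phi(x,y)-\nabla_y\Phi(x',y')\|_*\le L_{xy}\|x-x'\|+L_{yy}\|y-y'\| .
$$

**Assumption 1.3 (Geometry).** We are given continuous 1-strongly convex functions $\omega_{\mathcal X}$ on $\mathcal X$ and $\omega_{\mathcal Y}$ on $\mathcal Y$. The function $\omega_{\mathcal X}$ is differentiable, and its gradient is $\beta$-Lipschitz on $\mathcal X$, where $\beta\ge1$.

All three are implied by the hypotheses of [1]. We put $R:=\max_{\mathcal Y}|\omega_{\mathcal Y}|$ and

$$
D(x',x):=\omega_{\mathcal X}(x')-\omega_{\mathcal X}(x)-\langle\nabla\omega_{\mathcal X}(x),x'-x\rangle .
$$

### 1.2. Convergence criterion and measure of cost.

As in [1], a point $z\in\mathcal X$ is *$\varepsilon$-near-stationary* ($\varepsilon$-NS) if, for some $\lambda\in(0,\gamma^{-1})$,

$$
\|z-\mathsf{prox}(q,z,\lambda)\|\le\varepsilon\lambda/\beta,\qquad
\mathsf{prox}(q,z,\lambda):=\arg\min_{x\in\mathcal X}\,\{q(x)+\lambda^{-1}D(x,z)\}.
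$$

Evaluations of the *primal gradient* $\nabla_x\Phi$ and of the *dual gradient* $\nabla_y\Phi$ are counted separately. In our method each evaluation comes with one Bregman proximal projection (BPP). This is the minimization of $r+c\,\omega_{\mathcal X}$ over $\mathcal X$, or of $g+c\,\omega_{\mathcal Y}$ over $\mathcal Y$, with $c>0$ and a linear term added. These are the operations allowed in [1].

### 1.3. Related work.

*Hilbertian methods.* Thekumparampil et al. [2] and Lin et al. [3] obtained the rate $\varepsilon^{-3}$ up to a squared logarithm, and Li et al. [4] saved one logarithm. Pan et al. [5] proved a logarithm-free bound and a matching lower bound. Their method carries the state of the Kovalev–Gasnikov saddle-point solver from one sub-problem to the next. Zhang et al. [6] reached the same leading order with a single-loop extragradient method. These bounds concern Euclidean norms and a single smoothness constant, so they do not contain the theorem of [1].

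*Nested accelerated methods.* The closest works are Zhao [1] and Ostrovskii et al. [7], who also treat non-Euclidean norms. Both solve each proximal sub-problem by accelerated ascent on its dual function, with an inner accelerated method supplying approximate gradients. This route has three stages:

1. Prove that the dual function is smooth, using Danskin's theorem and Lipschitz continuity of the best response.
2. Show that approximate best responses form an inexact oracle in the sense of Devolder et al. [8].
3. Make every inner error small enough to survive accumulation.

We keep the nesting of the loops but replace these three stages.

*Ideas that we borrow.* Algorithm 1 is Zhao's, and Lemma 3.1 is essentially his analysis of it with one more term retained. Algorithm 2 and its potential come from Nesterov [9] and Tseng [10], and the weighted error sum in Lemma 4.1 appears in [8]. Averaging the primal responses is also standard [9, 2, 1]. Relative error criteria go back to Rockafellar [11]. Warm starts and relative errors are used to avoid logarithms in, for example, [12, 13, 14, 5].

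### 1.4. Main contributions.

We prove the theorem of [1] for the same outer algorithm, parameters and stopping rule, using a simpler sub-problem solver. Table 1 compares the bounds.

**Table 1.** Gradient complexities, where $G:=\sqrt{\gamma L_{yy}}+L_{xy}$. Both rows suppress $\beta$, $R$ and the initial gap.

| | Primal gradients | Dual gradients |
|---|---|---|
| Zhao [1] | $O(\sqrt{\gamma L_{xx}}\,G\,\varepsilon^{-3}\ln^2\varepsilon^{-1})$ | $O(\gamma\,G\,\varepsilon^{-3}\ln\varepsilon^{-1})$ |
| Theorem 3.1 | $O(\sqrt{\gamma L_{xx}}\,G\,\varepsilon^{-3})$ | $O(\gamma\,G\,\varepsilon^{-3})$ |

The simplification comes from one observation, which we have not seen used for this problem. The accelerated proximal gradient (APG) method does not need a fixed objective. It is enough that each model lie below the *current* objective and, after a quadratic is added, above the *next* one. We take the objectives to be the sections of the saddle function at successive primal iterates. The dual function then never appears, and the error at each step is a difference of squared primal step lengths. These differences cancel in the sum, so a fixed number of inner iterations suffices.

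### 1.5. Organization.

Section 2 fixes notation. Section 3 derives the theorem from a guarantee for the sub-problem solver, which is proved in Sections 4 and 5. Sections 6 and 7 are not needed for the proof.

## 2. Preliminaries.

A function $F$ is $\sigma$-strongly convex if, for all $u,v$ and $\tau\in[0,1]$,

$$
F(\tau u+(1-\tau)v)\le\tau F(u)+(1-\tau)F(v)-\tfrac\sigma2\tau(1-\tau)\|u-v\|^2 .
$$

This property is preserved under pointwise suprema and under adding convex functions. If $\sigma>0$ and $F$ is lower semicontinuous on a closed convex set, then it has a unique minimizer $p$ there, and

$$
F(u)\ge F(p)+\tfrac\sigma2\|u-p\|^2 . \tag{2.1}
$$

Besides (2.1), we use only the descent lemma, Young's inequality and $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$.

Fix $\lambda\in(0,\gamma^{-1})$ and define

$$
\mu:=\lambda^{-1}-\gamma,\quad L_{\rm p}:=L_{xx}+\gamma\beta,\quad L_{\rm d}:=L_{yy}+4L_{xy}^2/\mu,\quad M:=\big\lceil\sqrt{200\beta L_{\rm p}/\mu}\,\big\rceil .
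$$

Assumption 1.3 gives $\frac12\|x'-x\|^2\le D(x',x)\le\frac\beta2\|x'-x\|^2$. By Assumption 1.1, the function $\Psi_y:=\Phi(\cdot,y)+\gamma\omega_{\mathcal X}$ therefore satisfies

$$
0\le\Psi_y(x')-\Psi_y(x)-\langle\nabla\Psi_y(x),x'-x\rangle\le\tfrac{L_{\rm p}}2\|x'-x\|^2 . \tag{2.2}
$$

In particular, it is convex.

For $\rho\ge0$, let $g_\rho:=g+\rho\,\omega_{\mathcal Y}$, and let $q_\rho$ be the objective in (1.1) with $g_\rho$ in place of $g$. Given a center $z\in\mathcal X$, put

$$
S(x,y):=\Phi(x,y)+r(x)-g_\rho(y)+\lambda^{-1}D(x,z),
$$

$$
Q_\rho(x;z):=\max_{y\in\mathcal Y}S(x,y)=q_\rho(x)+\lambda^{-1}D(x,z).
$$

Then

$$
S(\cdot,y)=\Psi_y+r+\mu\,\omega_{\mathcal X}+(\text{an affine function}). \tag{2.3}
$$

Hence $S(\cdot,y)$ and $Q_\rho(\cdot;z)$ are lower semicontinuous and $\mu$-strongly convex. We denote the minimizer of $Q_\rho(\cdot;z)$ by $p_\rho(z)$, so that $p_0(z)=\mathsf{prox}(q,z,\lambda)$.

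## 3. The smoothing framework and its gradient complexities.

> **Algorithm 1** (Smoothing framework of [1]).
>
> **Input:** $z_1\in\mathcal X$, $\varepsilon>0$, $\eta:=\varepsilon^2\lambda^2\mu/(32\beta^2)$, and $\rho\ge0$ with $\rho R\le2\eta$.
>
> **For** $k=1,2,\dots$:
> 1. Find $z_{k+1}\in\mathcal X$ with $Q_\rho(z_{k+1};z_k)\le\min Q_\rho(\cdot;z_k)+\eta$.
> 2. If $\|z_{k+1}-z_k\|\le\sqrt{2\eta/\mu}$, return $z_k$.

Zhao takes $\rho=2\eta/R$. Our proof covers this choice and also $\rho=0$. Write

$$
\Delta:=q(z_1)-q^*,\qquad s(z):=\frac{\mu}{2\eta}\|p_\rho(z)-z\|^2 .
$$

### 3.1. Correctness and number of iterations.

**Lemma 3.1.** *Algorithm 1 stops after finitely many iterations, say $K$, and returns an $\varepsilon$-NS point. Moreover,*

$$
(K-1)\frac\gamma\mu+\sum_{k=1}^K s(z_k)\le\frac\Delta\eta+5. \tag{3.1}
$$

*Proof.* By (2.1), $\min Q_\rho(\cdot;z_k)\le q_\rho(z_k)-\eta s(z_k)$. Step 1 thus gives

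$$
\lambda^{-1}D(z_{k+1},z_k)+\eta s(z_k)\le q_\rho(z_k)-q_\rho(z_{k+1})+\eta .
$$

The first term is nonnegative, and it exceeds $\eta/(\lambda\mu)=\eta(1+\gamma/\mu)$ whenever the test in Step 2 fails. Sum up to any iteration $K$ that is reached, and use $|q_\rho-q|\le\rho R\le2\eta$. This proves (3.1), and hence termination.

The same bound on $|q_\rho-q|$ gives $Q_0(z_{K+1};z_K)\le\min Q_0(\cdot;z_K)+5\eta$. At termination, Step 2 and (2.1) yield

$$
\|z_K-p_0(z_K)\|\le\sqrt{2\eta/\mu}+\sqrt{10\eta/\mu}\le4\sqrt{2\eta/\mu}=\varepsilon\lambda/\beta. \qquad\blacksquare
$$

### 3.2. Primal and dual gradient complexities.

The next result is proved in Section 5.

**Proposition 3.1.** *For any center $z\in\mathcal X$, Algorithm 3 carries out Step 1 with $N$ dual gradients and $MN$ primal gradients, where*

$$
N\le1+\sqrt{s(z)}+11\sqrt{L_{\rm d}R/\eta}.
$$

**Theorem 3.1.** *Let $\lambda=0.9\gamma^{-1}$ and $\varepsilon>0$. Algorithm 1, with Step 1 carried out by Algorithm 3, returns an $\varepsilon$-NS point of (1.1) using $T_{\rm d}$ dual and $T_{\rm p}$ primal gradients, where*

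$$
T_{\rm d}\le C\Big(1+\frac{\beta^2\gamma\Delta}{\varepsilon^2}\Big)\Big(1+\frac{\beta\sqrt R\,(\sqrt{\gamma L_{yy}}+L_{xy})}{\varepsilon}\Big),
\qquad T_{\rm p}\le61\beta\sqrt{\frac{L_{xx}}\gamma}\;T_{\rm d}, \tag{3.2}
$$

*and $C$ is an absolute constant. In particular, as $\varepsilon\downarrow0$,*

$$
T_{\rm p}=O\big(\sqrt{\gamma L_{xx}}\,(\sqrt{\gamma L_{yy}}+L_{xy})\,\varepsilon^{-3}\big),\qquad
T_{\rm d}=O\big(\gamma\,(\sqrt{\gamma L_{yy}}+L_{xy})\,\varepsilon^{-3}\big),
$$

*with constants that depend only on $\beta$, $R$ and $\Delta$.*

*Proof.* Here $\mu=\gamma/9$, so (3.1) reads $\sum_{k=1}^K(9+s(z_k))\le14+\Delta/\eta$. By Proposition 3.1, iteration $k$ uses at most $(9+s(z_k))(1+2\sqrt{L_{\rm d}R/\eta})$ dual gradients. Therefore

$$
T_{\rm d}\le(14+\Delta/\eta)\big(1+2\sqrt{L_{\rm d}R/\eta}\big),\qquad T_{\rm p}=MT_{\rm d}.
$$

Now substitute $\eta=9\varepsilon^2/(3200\gamma\beta^2)$ and $L_{\rm d}=L_{yy}+36L_{xy}^2/\gamma$. Finally, $L_{\rm p}\le2\beta L_{xx}$ gives $M\le61\beta\sqrt{L_{xx}/\gamma}$. $\blacksquare$

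## 4. An APG method for a moving objective.

Let $\mathcal U$ be a closed convex set, $u_0\in\mathcal U$ and $L>0$. Let $h$ be continuous and 1-strongly convex on $\mathcal U$, with $h\ge\frac12\|\cdot-u_0\|^2$. Put $A_t:=t(t+1)/2$.

> **Algorithm 2** (APG method with data $\mathcal U,u_0,L,h$).
>
> **Initialize:** $\bar u_0:=u_0$ and $\psi_0:=2Lh$.
>
> **For** $t=1,2,\dots$:
> 1. Set $w_t:=(A_{t-1}\bar u_{t-1}+t\,u_{t-1})/A_t$.
> 2. Choose a lower semicontinuous convex *model* $\ell_t:\mathcal U\to\mathbb R$.
> 3. Set $\psi_t:=\psi_{t-1}+t\,\ell_t$ and $u_t:=\arg\min_{\mathcal U}\psi_t$.
> 4. Set $\bar u_t:=(A_{t-1}\bar u_{t-1}+t\,u_t)/A_t$.

The functions $H_t$ and the numbers $\delta_t$ below do not enter the algorithm. They may be chosen after the run, and $\delta_t$ may be negative.

**Lemma 4.1.** *Suppose that $H_1,\dots,H_{N+1}:\mathcal U\to\mathbb R$ and $\delta_1,\dots,\delta_N\in\mathbb R$ satisfy*

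$$
\ell_t\le H_t\quad\text{and}\quad H_{t+1}\le\ell_t+\tfrac L2\|\cdot-w_t\|^2+\delta_t\qquad(1\le t\le N). \tag{4.1}
$$

*Then, for every $u\in\mathcal U$,*

$$
A_NH_{N+1}(\bar u_N)-\sum_{t=1}^NA_t\delta_t\le\psi_N(u_N)\le\psi_N(u)\le2Lh(u)+\sum_{t=1}^Nt\,H_t(u). \tag{4.2}
$$

*Proof.* Put $m_0:=0$ and $m_t:=\psi_t(u_t)$ for $t\ge1$. Then $\psi_t\ge m_t+L\|\cdot-u_t\|^2$, by the hypothesis on $h$ for $t=0$ and by (2.1) for $t\ge1$. Also $\bar u_t-w_t=(t/A_t)(u_t-u_{t-1})$ and $t^2\le2A_t$. By (4.1) and the convexity of $\ell_t$,

$$
\begin{aligned}
A_t\big(H_{t+1}(\bar u_t)-\delta_t\big)&\le A_t\ell_t(\bar u_t)+L\|u_t-u_{t-1}\|^2\\
&\le A_{t-1}\ell_t(\bar u_{t-1})+t\,\ell_t(u_t)+\psi_{t-1}(u_t)-m_{t-1}\\
&\le A_{t-1}H_t(\bar u_{t-1})+m_t-m_{t-1}.
\end{aligned}
$$

Summing over $t$ gives the first inequality in (4.2). The other two hold because $u_N$ minimizes $\psi_N$ and $\ell_t\le H_t$. $\blacksquare$

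## 5. A first-order method for the saddle-point sub-problem.

Fix the center $z$ and write $Q:=Q_\rho(\cdot;z)$. We apply Lemma 4.1 first in $x$ and then in $y$.

### 5.1. The primal response.

Given $x\in\mathcal X$ and $y\in\mathcal Y$, run $M$ iterations of Algorithm 2 with data $\mathcal X,\,x,\,L_{\rm p},\,D(\cdot,x)$. As the model $\ell_t$, take the right-hand side of (2.3) with $\Psi_y$ replaced by its linearization at $w_t$. Each iteration costs one primal gradient and one BPP. Denote the output $\bar u_M$ by $\mathsf{Resp}(x,y)$.

**Lemma 5.1.** *The point $x^+:=\mathsf{Resp}(x,y)$ satisfies*

$$
S(x^+,y)-S(x',y)\le\tfrac\mu{24}\|x^+-x\|^2-\tfrac\mu4\|x'-x^+\|^2\qquad\text{for all }x'\in\mathcal X .
$$

*Proof.* Let $F:=S(\cdot,y)$ have minimizer $v$, and put $e:=F(x^+)-F(v)$. By (2.2), condition (4.1) holds with $H_t=F$ and $\delta_t=0$. So (4.2) and the choice of $M$ give

$$
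e\le\frac{2L_{\rm p}D(v,x)}{A_M}\le\frac\mu{100}\|v-x\|^2 . \tag{5.1}
$$

By (2.1),

$$
\|v-x\|^2\le2\|v-x^+\|^2+2\|x^+-x\|^2\le4e/\mu+2\|x^+-x\|^2 .
$$

Inserting this in (5.1) gives $e\le\frac\mu{48}\|x^+-x\|^2$. By (2.1) again,

$$
\tfrac\mu4\|x'-x^+\|^2\le\tfrac\mu2\|x'-v\|^2+\tfrac\mu2\|x^+-v\|^2\le F(x')-F(x^+)+2e .
$$

The last two estimates prove the claim. $\blacksquare$

### 5.2. The dual iteration.

Take any $y_0\in\mathcal Y$. Strong convexity of $\omega_{\mathcal Y}$ at the midpoint of $y$ and $y_0$ gives $\|y-y_0\|^2\le16R$ on $\mathcal Y$. Hence $h:=\omega_{\mathcal Y}+9R$ satisfies $\frac12\|\cdot-y_0\|^2\le h\le10R$.

For $w\in\mathcal Y$, let $S_w$ be $S$ with $\Phi(x,\cdot)$ linearized at $w$:

$$
S_w(x,y):=S(x,w)+\langle\nabla_y\Phi(x,w),y-w\rangle-g_\rho(y)+g_\rho(w).
$$

By concavity of $\Phi(x,\cdot)$ and the descent lemma,

$$
S(x,y)\le S_w(x,y)\le S(x,y)+\tfrac{L_{yy}}2\|y-w\|^2 . \tag{5.2}
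$$

> **Algorithm 3** (Sub-problem solver).
>
> Set $x_0:=z$ and run Algorithm 2 with data $\mathcal Y,\,y_0,\,L_{\rm d},\,h$. In iteration $t$, choose the model by
> $$x_t:=\mathsf{Resp}(x_{t-1},w_t),\qquad \ell_t:=-S_{w_t}(x_t,\cdot).$$
> Stop at the first $N\ge1$ for which
> $$A_N\eta\ge B:=20L_{\rm d}R+\tfrac\mu{24}\|x_1-z\|^2,$$
> and return $\bar x_N:=A_N^{-1}\sum_{t=1}^Nt\,x_t$.

Each iteration costs one call to $\mathsf{Resp}$, one dual gradient and one BPP. Values of $S$ enter the models only as additive constants and need not be computed.

**Lemma 5.2.** *After any number $N\ge1$ of iterations, and for every $x\in\mathcal X$,*

$$
Q(\bar x_N)-S(x,\bar u_N)+\tfrac\mu8\|x-x_N\|^2\le B/A_N .
$$

*Proof.* Extend the list $x_0,\dots,x_N$ by $x_{N+1}:=x$, and put

$$
H_t:=-S(x_t,\cdot),\qquad d_t:=\|x_t-x_{t-1}\|,\qquad \delta_t:=\tfrac\mu{24}d_t^2-\tfrac\mu8d_{t+1}^2 .
$$

We check (4.1). The inequality $\ell_t\le H_t$ is the left half of (5.2). For the other one, use in turn the right half of (5.2), Assumption 1.2, Lemma 5.1 with $x'=x_{t+1}$, and $ab\le\frac\mu8a^2+\frac2\mu b^2$:

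$$
\begin{aligned}
H_{t+1}(y)-\ell_t(y)-\tfrac{L_{yy}}2\|y-w_t\|^2
&\le S_{w_t}(x_t,y)-S_{w_t}(x_{t+1},y)\\
&\le S(x_t,w_t)-S(x_{t+1},w_t)+L_{xy}d_{t+1}\|y-w_t\|\\
&\le\tfrac\mu{24}d_t^2-\tfrac\mu4d_{t+1}^2+L_{xy}d_{t+1}\|y-w_t\|\\
&\le\delta_t+\tfrac{2L_{xy}^2}{\mu}\|y-w_t\|^2 .
\end{aligned}
$$

Thus (4.1) holds with $L=L_{\rm d}$. Since $A_1=1$ and $A_{t+1}\le3A_t$ for $t\ge1$, the errors telescope:

$$
\sum_{t=1}^NA_t\delta_t\le\tfrac\mu{24}d_1^2-\tfrac\mu8A_Nd_{N+1}^2 .
$$

Now the convexity of $S(\cdot,y)$, (4.2) and $h\le10R$ give, for every $y\in\mathcal Y$,

$$
A_NS(\bar x_N,y)\le\sum_{t=1}^Nt\,S(x_t,y)\le A_NS(x,\bar u_N)+B-\tfrac\mu8A_N\|x-x_N\|^2 .
$$

Maximize over $y$. $\blacksquare$

*Proof of Proposition 3.1.* Take $x=p:=p_\rho(z)$ in Lemma 5.2. Since $S(p,\bar u_N)\le Q(p)=\min Q$,

$$
\big(Q(\bar x_N)-\min Q\big)+\tfrac\mu8\|p-x_N\|^2\le B/A_N . \tag{5.3}
$$

So the output of Algorithm 3 meets the requirement of Step 1.

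The case $N=1$ of (5.3) gives $\mu\|p-x_1\|^2\le8B$. Hence

$$
B\le20L_{\rm d}R+\tfrac\mu{12}\|x_1-p\|^2+\tfrac\mu{12}\|p-z\|^2\le20L_{\rm d}R+\tfrac23B+\tfrac16\eta\,s(z),
$$

that is, $2B\le120L_{\rm d}R+\eta\,s(z)$. The stopping index therefore satisfies

$$
(N-1)^2\le2A_{N-1}\le2B/\eta\le120L_{\rm d}R/\eta+s(z).
$$

Taking square roots proves the proposition, and completes the proof of Theorem 3.1. $\blacksquare$

## 6. Extensions and discussions.

### 6.1. Dependence on $\beta$.

The theorem of [1] treats $\beta$ as a constant. Inside its proof, one primal solve costs $\sqrt{L_{\rm p}/\mu}$ times a logarithm involving $\beta/\varepsilon$, whereas our $M$ is of order $\sqrt{\beta L_{\rm p}/\mu}$. When $\beta$ is large, the usual restart replaces this factor $\sqrt\beta$ by a logarithm, so nothing is lost in this parameter either.

Consider $m$ iterations of the run in Section 5.1 from a point $u_0$, with $F$ and $v$ as in the proof of Lemma 5.1. The function $\psi_m-\mu A_m\omega_{\mathcal X}$ is convex, so first-order optimality of $u_m$ gives $\psi_m(v)\ge\psi_m(u_m)+\mu A_mD(v,u_m)$. Use this as the middle inequality of (4.2). For $m:=\lceil\sqrt{8L_{\rm p}/\mu}\,\rceil$, we obtain

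$$
F(\bar u_m)-F(v)+\mu D(v,u_m)\le\tfrac\mu2D(v,u_0).
$$

Perform $J:=\lceil\log_2(50\beta)\rceil$ such runs, the first from $x$ and each later one from the preceding $u_m$. Let $x^+$ be the last $\bar u_m$. Then

$$
e\le2^{-J}\mu D(v,x)\le\tfrac\mu{100}\|v-x\|^2,
$$

which is all that Lemma 5.1 uses from (5.1). Thus $M$ may be replaced by $mJ=O\big(\sqrt{L_{\rm p}/\mu}\,\ln(2\beta)\big)$ in the proof of Theorem 3.1.

### 6.2. The Hilbertian setting.

Suppose that both norms are Euclidean, that $r$ and $g$ vanish on their domains, that $\nabla\Phi$ is $\ell$-Lipschitz, and that $\mathcal Y$ has diameter $D_{\mathcal Y}$. Take $\omega_{\mathcal X}=\frac12\|\cdot\|^2$, $\omega_{\mathcal Y}=\frac12\|\cdot-y_0\|^2$ and $\gamma=L_{xx}=1.8\ell$, so that $\lambda=1/(2\ell)$. Then (3.2) bounds the total number of gradients by

$$
O\big((1+\ell\Delta/\varepsilon^2)(1+\ell D_{\mathcal Y}/\varepsilon)\big).
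$$

This recovers the upper bound of Pan et al. [5, Theorem 3.3]. They show that it is optimal among deterministic first-order methods when $\varepsilon^2<8\ell\Delta/3$ [5, Theorem 3.1].

## 7. Conclusion and future work.

The gradient complexities of [1] follow, without their logarithms, from one APG inequality and the quadratic growth of strongly convex functions. Our argument still needs $\nabla\omega_{\mathcal X}$ to be Lipschitz. Removing that assumption, a problem raised in [1], is not addressed here.
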